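# When does the limit property imply input-to-state stability? Controllable nonexpansive systems and the geometry of the state space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems with bounded inputs on a Banach space whose undisturbed dynamics is a nonlinear semigroup of nonexpansive maps fixing the origin. We assume that the effect of an input is bounded uniformly in the state, and that the system can be steered onto any undisturbed trajectory at a cost controlled by the initial distance. No compactness is required. We prove that the non-uniform limit property alone is then equivalent to input-to-state stability (ISS), provided the space has no sequence of unit vectors whose mutual distances tend to 2. In P-convex spaces, which include Hilbert spaces and $L^p$ for $1<p<\infty$, it is enough to test periodic trajectories. For discrete-time nonexpansive systems with additive inputs both geometric conditions are exact: the first holds if and only if the limit property always implies ISS, and the second if and only if a linear limit gain always implies exponential ISS. Two transport equations show that in continuous time neither the geometric condition nor nonexpansiveness can be omitted.

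## I. Introduction

Input-to-state stability [1] asks for one estimate that is valid along all trajectories at all times. The limit property (LIM) asks only that each trajectory come arbitrarily close, at some time, to a ball whose radius is determined by the input. Sontag and Wang [2] proved that for forward complete ordinary differential equations, LIM and stability of the undisturbed system together imply ISS.

Mironchenko and Wirth [3] showed that this fails in infinite dimensions. They restored the equivalence by introducing the uniform limit property (ULIM), in which the time of approach is bounded uniformly over bounded sets of initial states. Later superposition theorems for systems with outputs [5] and for time-delay systems [6] also use uniform hypotheses of this kind. The non-uniform properties lead in general to the strictly weaker notions of strong and weak ISS [3], [4].

The counterexamples of [3] have a common feature: no input can move the state away from the origin. This suggests a question which, to our knowledge, has not been considered. *Can controllability take the place of finite dimension, so that the original, non-uniform limit property implies ISS?*

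We answer it for nonlinear semigroups of nonexpansive maps. This is the usual framework for the porous medium equation and for many of the other equations that lie outside the semilinear class of [3]. Under the hypotheses described in the abstract, and stated precisely in Assumption 1, the answer depends on the shape of the unit ball.

- *LIM implies ISS whenever the space has no antipodal sequence*, that is, no sequence of unit vectors with mutual distances tending to 2 (Theorem 2).
- In P-convex spaces the implication is quantitative. For example, let $A$ be densely defined and maximal monotone on a Hilbert space, with $0\in A0$. If all periodic solutions of $\dot x+Ax\ni u$ satisfy $\min_t\|x(t)\|\le\gamma(\|u\|_\infty)$, then all solutions satisfy
$$\|x(t)\|\le 32\,\gamma\Big(65\Big(\|u\|_\infty+\frac{\|x(0)\|}{t}\Big)\Big),\qquad t>0$$
(Theorem 3).
- For discrete-time systems with additive inputs, the qualitative and the exponential implication characterize these two classes of Banach spaces (Theorem 4).

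The proofs join long pieces of trajectories into a single trajectory that avoids the origin forever. A moderate input suffices to pass from one piece to another. The passage can be kept away from the origin as long as the two pieces start in directions that are not almost antipodal.

Section II fixes the setting and Section III states the results. The technical lemmas are proved in Section IV, and the counterexamples are constructed in Section V. In Section VI we verify our assumption for two classes of evolution equations.

## II. Preliminaries

**Notation.** Throughout, $X\ne\{0\}$ and $U$ are real Banach spaces and $\mathcal U:=L^\infty(\mathbb R_+,U)$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ of comparison functions have their usual meaning [3]. We write $r^\pm:=\max\{\pm r,0\}$. A map is *nonexpansive* if it is 1-Lipschitz.

### A. Control systems

We consider forward complete control systems $\Sigma=(X,\mathcal U,\phi)$ in the sense of [3, Definition 1]. Thus $\phi(t,x,u)\in X$ is defined for all $t\ge0$, is continuous in $t$, depends on $u$ only through $u|_{[0,t]}$, and satisfies
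$$\phi(0,x,u)=x,\qquad \phi(t+s,x,u)=\phi\big(s,\phi(t,x,u),u(t+\cdot)\big).$$
We set $S(t)x:=\phi(t,x,0)$.

**Assumption 1.** There are $h>0$ and $\kappa_1,\kappa_2\in\mathcal K_\infty$ such that:

(i) for all $t\ge0$ the map $S(t)$ is nonexpansive and $S(t)0=0$;

(ii) $\|\phi(t,x,u)-S(t)x\|\le\kappa_1(\|u\|_\infty)$ for all $t\in[0,h]$, $x\in X$, $u\in\mathcal U$;

(iii) for all $x,y\in X$ there is $u\in\mathcal U$ with $\|u\|_\infty\le\kappa_2(\|x-y\|)$ and $\phi(h,x,u)=S(h)y$.

Condition (iii) is controllability to trajectories. The main example is
$$\dot x+Ax\ni u,\qquad U=X,\tag{1}$$
where $A$ is a possibly nonlinear and multivalued m-accretive operator with dense domain and $0\in A0$. By Lemma 6 below, (1) always satisfies Assumption 1.

For a nonexpansive map $T:X\to X$ with $T0=0$ we also consider the discrete-time system
$$\Sigma_T:\qquad x_{n+1}=Tx_n+u_n,\qquad u\in\ell^\infty(X).$$
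The symbol $\Sigma_T$ always refers to such a map.

### B. Stability notions

**Definition 1.** In the following list, $\gamma,\sigma\in\mathcal K_\infty$, $\beta\in\mathcal{KL}$ and $M,\omega>0$ are independent of $x$, $u$ and $t$. The system $\Sigma$ is called

- *ISS* if $\|\phi(t,x,u)\|\le\beta(\|x\|,t)+\gamma(\|u\|_\infty)$;
- *exponentially ISS* if $\|\phi(t,x,u)\|\le Me^{-\omega t}\|x\|+M\|u\|_\infty$;
- *uniformly globally stable (UGS)* if $\|\phi(t,x,u)\|\le\sigma(\|x\|)+\gamma(\|u\|_\infty)$.

It has

- the *asymptotic gain property (AG)* if $\limsup_{t\to\infty}\|\phi(t,x,u)\|\le\gamma(\|u\|_\infty)$;
- the *limit property (LIM)* if $\inf_{t\ge0}\|\phi(t,x,u)\|\le\gamma(\|u\|_\infty)$;
- the *periodic limit property (pLIM)* if the last inequality holds whenever $u$ and $\phi(\cdot,x,u)$ are periodic with a common period.

We call $\gamma$ the gain. The same definitions, with integer $t$, apply to $\Sigma_T$.

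Clearly ISS $\Rightarrow$ AG $\Rightarrow$ LIM $\Rightarrow$ pLIM, and ISS $\Rightarrow$ UGS.

### C. Geometry of the state space

**Definition 2.** A sequence $(e_n)$ of unit vectors is *antipodal* if
$$\lim_{k\to\infty}\ \inf_{m>n\ge k}\|e_n-e_m\|=2.$$
Given an integer $N\ge2$ and $c\in(0,1]$, the space $X$ has property $P(N,c)$ if for any unit vectors $e_1,\dots,e_N$ there are $i\ne j$ with $\|e_i-e_j\|\le2-c$. It is *P-convex* if it has $P(N,c)$ for some $N$ and $c$.

P-convexity is due to Kottman, who showed that it holds in uniformly convex and in uniformly smooth spaces [7]; see also [8]. Finite-dimensional spaces are P-convex by compactness. Hilbert spaces have $P(3,1/4)$, since three unit vectors satisfy $\sum_{i<j}\|e_i-e_j\|^2\le9$ and $\sqrt3<7/4$. The spaces $\ell^1$, $c_0$, $L^1(0,1)$ and $C[0,1]$ contain antipodal sequences.

**Remark 1.** A P-convex space has no antipodal sequence, but the converse fails. The $\ell^2$-sum of the spaces $(\mathbb R^n,\|\cdot\|_1)$, $n\ge1$, is not P-convex. Yet every sequence of unit vectors in it has a subsequence converging blockwise to some $e$, and along this subsequence $\lim_n\lim_m\|e_n-e_m\|^2=2(1-\|e\|^2)\le2$.

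## III. Motivation and main results

Our starting point is the following part of [3, Theorem 5]. Recall that $\Sigma$ is ULIM if there is a gain $\gamma$ such that for all $\varepsilon,r>0$ some $\tau$ satisfies
$$\min_{t\le\tau}\|\phi(t,x,u)\|\le\varepsilon+\gamma(\|u\|_\infty)\qquad\text{for all }\|x\|\le r,\ u\in\mathcal U.$$

**Proposition 1** (Mironchenko and Wirth). *A forward complete control system is ISS if and only if it is ULIM and UGS.*

Uniformity cannot be dropped here, even under Assumption 1(i) and (ii). As in [3, Lemma 9], the left shift on $L^2(\mathbb R_+)$, with an input that has no effect, is AG and UGS but not ISS. Condition (iii) changes this.

**Theorem 2.** *Let $\Sigma$ satisfy Assumption 1.*

*(a) The properties ISS, AG and UGS are equivalent.*

*(b) If $X$ has no antipodal sequence, then ISS is equivalent to LIM.*

*(c) If $X$ is P-convex, then ISS is equivalent to pLIM. If in addition $\kappa_1,\kappa_2$ are linear, then pLIM with a linear gain implies exponential ISS.*

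*Proof.* ISS implies all the other properties. The converse statements follow from results proved in Section IV. By Lemma 3 it suffices to bound the function $g$ defined there. For (a) the bound is given by Lemma 2. For (b) it follows from Lemma 2 and Proposition 6, and for (c) from Lemma 2 and Proposition 5. Under the linearity hypotheses in (c), the bound is linear. ∎

Part (a) is elementary, and the substance of the theorem lies in (b) and (c). For additive inputs we obtain an explicit estimate, proved in Section VI.

**Theorem 3.** *Let $X$ have property $P(N,c)$ and put $C:=1+\max\{8N,16/c\}$. If (1) is pLIM with gain $\gamma$, then*
$$\|\phi(t,x,u)\|\le\frac8c\,\gamma\Big(C\Big(\|u\|_\infty+\frac{\|x\|}t\Big)\Big)\qquad\text{for all }t>0,\ x\in X,\ u\in\mathcal U.$$
*In a Hilbert space one can take $8/c=32$ and $C=65$.*

In discrete time the geometric hypotheses are also necessary.

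**Theorem 4.** *(a) $X$ has no antipodal sequence if and only if every system $\Sigma_T$ on $X$ that is LIM is ISS.*

*(b) $X$ is P-convex if and only if every system $\Sigma_T$ on $X$ that is LIM with a linear gain is exponentially ISS.*

*Proof.* In the notation of Section IV, LIM of $\Sigma_T$ with gain $\gamma$ gives $p\le\ell\le\gamma$. Sufficiency of the geometric conditions therefore follows from Propositions 5 and 6 and Lemma 3. Necessity is shown in Example 1. ∎

## IV. Chains of nonexpansive maps

Let $T:X\to X$ be nonexpansive with $T0=0$. When a system $\Sigma$ satisfying Assumption 1 is given, we take $T:=S(h)$.

For $\delta\ge0$, a *$\delta$-chain* is a finite or infinite sequence $z_0,z_1,\dots$ with $\|z_{k+1}-Tz_k\|\le\delta$. Along a $\delta$-chain the norm grows by at most $\delta$ per step. We define three nondecreasing functions with values in $[0,\infty]$:
$$\begin{aligned}
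g(\delta)&:=\sup\{\|z_n\|:\ (z_k)_{k=0}^n\text{ is a finite $\delta$-chain},\ z_0=0\},\\
\ell(\delta)&:=\sup\{\inf\nolimits_k\|z_k\|:\ (z_k)\text{ is an infinite $\delta$-chain}\},\\
p(\delta)&:=\sup\{\min\nolimits_k\|z_k\|:\ (z_k)\text{ is an infinite periodic $\delta$-chain}\}.
\end{aligned}$$
A nondecreasing function that vanishes at $0$ has a $\mathcal K_\infty$ majorant if and only if it is finite and tends to $0$ as $\delta\downarrow0$.

### A. Chains and trajectories

**Lemma 1.** *Let $(b_k)$ be a $\delta$-chain, $v\ge0$ and $y_0\in X$. There is a $(\delta+v)$-chain $(y_k)$ of the same length, starting at $y_0$, with*
$$\|y_k-b_k\|\le(\|y_0-b_0\|-kv)^+.$$
*In particular,*
$$\|b_n\|\le g\big(\delta+\|b_0\|/n\big),\qquad n\ge1.\tag{2}$$

*Proof.* Given $y_k$, the point $Ty_k+b_{k+1}-Tb_k$ is within $\delta$ of $Ty_k$ and within $\|y_k-b_k\|$ of $b_{k+1}$. Move it towards $b_{k+1}$ by the distance $v$, stopping if $b_{k+1}$ is reached, and call the result $y_{k+1}$. For (2), take $y_0=0$ and $v=\|b_0\|/n$. ∎

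**Lemma 2.** *Let Assumption 1 hold, let $\gamma\in\mathcal K_\infty$, and put*
$$\hat\gamma(\delta):=\gamma(\kappa_2(\delta))+\delta+\kappa_1(\kappa_2(\delta)).$$
*If $\Sigma$ is LIM with gain $\gamma$, then $\ell\le\hat\gamma$. If it is pLIM with gain $\gamma$, then $p\le\hat\gamma$. If it is AG or UGS with gain $\gamma$, then $g\le\hat\gamma$.*

*Proof.* Let $(z_n)$ be an infinite $\delta$-chain. Assumption 1(iii), applied to $x=Tz_n$ and $y=z_{n+1}$, gives an input of norm at most $\kappa_2(\delta)$ that steers $Tz_n$ to $Tz_{n+1}$ in time $h$. Concatenating these inputs, we obtain $u$ with $\|u\|_\infty\le\kappa_2(\delta)$ such that $x(t):=\phi(t,Tz_0,u)$ satisfies $x(nh)=Tz_n$. Hence
$$\|x(nh)-z_{n+1}\|\le\delta.\tag{3}$$
If the chain is periodic, the inputs can be chosen periodically, and then $x(\cdot)$ is periodic too.

For $t\in[nh,(n+1)h]$, Assumption 1(i) and (ii) give
$$\|z_{n+2}\|-\delta\le\|x((n+1)h)\|\le\|x(t)\|+\kappa_1(\kappa_2(\delta)).$$
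This proves the claims on $\ell$ and $p$.

Now take a finite $\delta$-chain starting at $0$, with $\delta>0$. Lemma 1, applied to the $0$-chain $b_k\equiv0$ with $v=\delta$, leads its endpoint back to $0$ in finitely many steps. So the chain extends to a periodic $\delta$-chain. The corresponding trajectory starts at $0$ and is periodic. Either AG or UGS therefore gives $\sup_t\|x(t)\|\le\gamma(\kappa_2(\delta))$, and (3) completes the proof. ∎

**Lemma 3.** *Let Assumption 1 hold. If $g$ has a $\mathcal K_\infty$ majorant, then $\Sigma$ is ISS. If $g$ has a linear majorant and $\kappa_1$ is linear, then $\Sigma$ is exponentially ISS. Both statements also hold for $\Sigma_T$, with $h=1$ and $\kappa_1=\mathrm{id}$.*

*Proof.* Put $\delta:=\kappa_1(\|u\|_\infty)$, so that $(\phi(nh,x,u))_n$ is a $\delta$-chain. Choose $G\in\mathcal K_\infty$ with $G\ge\max\{g,\mathrm{id}\}$. For $t\in[nh,(n+1)h)$ we have $\max\{n,1\}\ge(t+h)/(3h)$, and (2) gives
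$$\|\phi(t,x,u)\|\le G\Big(\delta+\frac{\|x\|}{\max\{n,1\}}\Big)+\delta\le G\Big(\frac{6h\|x\|}{t+h}\Big)+G(2\delta)+\delta.$$
This is ISS.

If $g(s)\le Ks$ with $K>0$, fix an integer $n\ge2K$. By (2), $\|\phi(nh,x,u)\|\le\|x\|/2+K\delta$. Iteration gives
$$\|\phi(t,x,u)\|\le2^{-j}\|x\|+(2K+n)\delta,\qquad t\in[jnh,(j+1)nh].\qquad∎$$

### B. Passing from one chain to another

The next lemma is the point at which the geometry of $X$ enters.

**Lemma 4.** *Let $c\in(0,1]$, $\delta>0$ and $v\ge16\delta/c$. Let $(a_k)_{k=0}^n$ and $(b_k)_{k=0}^m$ be $\delta$-chains with*
$$\alpha:=\|a_0\|=\min_k\|a_k\|>0,\qquad\beta:=\|b_0\|=\min_k\|b_k\|>0.$$
*Assume that*
$$\alpha\le2\beta,\qquad nv\ge\alpha,\qquad mv\ge\alpha+\beta,\qquad\Big\|\frac{a_0}\alpha-\frac{b_0}\beta\Big\|\le2-c.$$
*Then there is a $(\delta+v)$-chain $(y_k)_{k=0}^m$ from $a_0$ to $b_m$ with $\|y_k\|\ge\frac c4\min\{\alpha,\beta\}$ for all $k$.*

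*Proof.* Let $\mu:=\min\{\alpha,\beta\}$, so that $\alpha\le2\mu$. Passing through the points $\mu a_0/\alpha$ and $\mu b_0/\beta$, we find
$$d:=\|a_0-b_0\|\le(\alpha-\mu)+(2-c)\mu+(\beta-\mu)=\alpha+\beta-c\mu.$$
Let $(y_k)$ be given by Lemma 1 with $y_0=a_0$. Since $mv\ge d$, we have $y_m=b_m$.

If $kv\ge\alpha-c\mu/2$, then $\|y_k-b_k\|\le(d-kv)^+\le\beta-c\mu/2$. Hence $\|y_k\|\ge c\mu/2$.

If $kv<\alpha-c\mu/2$, then $k<\alpha/v\le n$, so $a_k$ is defined. The chains $y$ and $a$ have the same initial point and $T$ is nonexpansive, so $\|y_k-a_k\|\le k(v+2\delta)$. Therefore
$$\|y_k\|\ge\alpha-kv-2k\delta\ge\frac{c\mu}2-\frac{2\delta\alpha}v\ge\frac{c\mu}4.\qquad∎$$

Suitable pieces can be cut from any chain that leads far away from the origin.

**Lemma 5.** *Let $\delta>0$ and let $(z_k)_{k=0}^n$ be a $\delta$-chain with $z_0=0$. For each $\lambda\in(0,\|z_n\|]$ there is an index $k(\lambda)$ with*
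$$\lambda\le\|z_{k(\lambda)}\|<\lambda+\delta,\qquad\|z_k\|\ge\|z_{k(\lambda)}\|\quad\text{for }k\ge k(\lambda).$$
*If $\lambda+\delta\le\lambda'\le\|z_n\|$, then $k(\lambda')-k(\lambda)>(\lambda'-\lambda-\delta)/\delta$.*

*Proof.* Let $j<n$ be the last index with $\|z_j\|<\lambda$, and let $k(\lambda)$ minimize $\|z_k\|$ over $j<k\le n$. Since $\|z_{j+1}\|<\lambda+\delta$, the first claim holds.

For the second, note that $\|z_{k(\lambda')}\|-\|z_{k(\lambda)}\|>\lambda'-\lambda-\delta\ge0$. The minimality property of $k(\lambda')$ forces $k(\lambda)<k(\lambda')$. The estimate follows because the norm grows by at most $\delta$ per step. ∎

We write $z[\lambda]:=z_{k(\lambda)}$, and $z[\lambda,\lambda']$ for the part of the chain from index $k(\lambda)$ to index $k(\lambda')$. The norm along $z[\lambda,\lambda']$ is smallest at its first point, as Lemma 4 requires.

### C. P-convex spaces

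**Proposition 5.** *Let $X$ have property $P(N,c)$ and put $C:=1+\max\{8N,16/c\}$. Then*
$$g(\delta)\le\max\Big\{4N\delta,\ \frac8c\,p(C\delta)\Big\},\qquad\delta>0.$$

*Proof.* Let $(z_k)_{k=0}^n$ be a $\delta$-chain with $z_0=0$ and $\rho:=\|z_n\|>4N\delta$. Put $v:=(C-1)\delta$ and
$$\lambda_i:=\frac\rho2+\frac{i\rho}{2N},\qquad i=0,\dots,N.$$
Consecutive levels differ by more than $2\delta$. By Lemma 5, each piece $z[\lambda_i,\lambda_{i+1}]$ has at least $\rho/(4N\delta)\ge2\rho/v$ steps. The $N$ points $z[\lambda_0],\dots,z[\lambda_{N-1}]$ have norms in $[\rho/2,\rho]$.

By $P(N,c)$ there are $i<j\le N-1$ such that the normalizations of $z[\lambda_i]$ and $z[\lambda_j]$ are at distance at most $2-c$. Lemma 4 applies to
$$a=z[\lambda_j,\lambda_N],\qquad b=z[\lambda_i,\lambda_j].$$
It gives a $C\delta$-chain of positive length from $z[\lambda_j]$ to itself, all of whose points have norm at least $c\rho/8$. Repeating it, we obtain $p(C\delta)\ge c\rho/8$. ∎

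### D. Spaces without antipodal sequences

In this case there may be no constant $c$ that works for all families of unit vectors. We deal with this by considering uncountably many levels at once.

**Proposition 6.** *Suppose that $X$ has no antipodal sequence. If $\ell$ has a $\mathcal K_\infty$ majorant, then so does $g$.*

*Proof.* Suppose that $g$ has no such majorant. Then one of the following holds:

(A) there is $\rho>0$ with $g(\delta)>\rho$ for all $\delta>0$;

(B) there is $\delta_*>0$ with $g(\delta_*)=\infty$.

For integers $i\ge2$ and $s\in(0,1)$ define
$$\begin{aligned}
&\text{in case (A):}&&\delta_i:=1/i,&&\rho_i:=\rho,&&\lambda_i(s):=(1+s)\rho/2,\\
&\text{in case (B):}&&\delta_i:=\delta_*,&&\rho_i:=i,&&\lambda_i(s):=i^s.
\end{aligned}$$
Choose a finite $\delta_i$-chain $z^i$ from $0$ to a point of norm at least $\rho_i$. Put
$$x_i(s):=z^i[\lambda_i(s)],\qquad e_i(s):=x_i(s)/\|x_i(s)\|.$$

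**Step 1: choice of levels.** Fix a free ultrafilter $\mathcal W$ on the integers $i\ge2$, and set
$$D_i(s):=\lim_{j\to\mathcal W}\|e_i(s)-e_j(s)\|,\qquad D(s):=\lim_{i\to\mathcal W}D_i(s).$$
We claim that $D(s)<2$ for every $s$. If $D(s)=2$, we can choose $n_1<n_2<\dots$ recursively with
$$D_{n_k}(s)>2-\tfrac1k,\qquad\|e_{n_l}(s)-e_{n_k}(s)\|>2-\tfrac1l\quad\text{for all }l<k,$$
because at each stage the admissible indices form a set in $\mathcal W$. The sequence $(e_{n_k}(s))_k$ is then antipodal, a contradiction.

Since $(0,1)$ is uncountable, there is $c\in(0,1]$ for which $\{s:D(s)<2-c\}$ is uncountable. Only countably many points of a set of reals are isolated from the left. Hence this set contains a strictly increasing sequence $s_1<s_2<\dots$.

**Step 2: choice of chains.** In case (A) let $v>0$ be arbitrary, and in case (B) let $v:=16\delta_*/c$. Put $\delta:=cv/16$.

Fix $k$. The quantity
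$$\frac{\lambda_i(s_{k+1})-\lambda_i(s_k)-\delta_i}{\delta_i\,(\lambda_i(s_k)+\delta_i)}$$
tends to infinity with $i$ in both cases. By Lemma 5 there is therefore a cofinite set $J_k$ such that for all $i\in J_k$:

- $\delta_i\le\delta$;
- the piece $Z_{i,k}:=z^i[\lambda_i(s_k),\lambda_i(s_{k+1})]$ has at least $3\|x_i(s_k)\|/v$ steps;
- in case (A), $\rho/2\le\|x_i(s_k)\|\le\rho$.

The set $I_k:=\{i\in J_k:D_i(s_k)<2-c\}$ belongs to $\mathcal W$. Take any $i_1\in I_1$. Given $i_k\in I_k$, choose $i_{k+1}>i_k$ in $I_{k+1}\cap J_k$ such that
$$\|e_{i_k}(s_k)-e_{i_{k+1}}(s_k)\|<2-c,\qquad\|x_{i_k}(s_k)\|\le2\|x_{i_{k+1}}(s_k)\|.$$
This is possible because the first condition defines a set in $\mathcal W$, and the second holds for all large indices.

**Step 3: concatenation.** Lemma 4 applies to $a=Z_{i_k,k}$ and $b=Z_{i_{k+1},k}$. Indeed, in its notation we have $\alpha\le2\beta$, $nv\ge3\alpha$ and $mv\ge3\beta\ge\alpha+\beta$. As $\delta\le v$, we obtain a $2v$-chain from $x_{i_k}(s_k)$ to $x_{i_{k+1}}(s_{k+1})$. These chains join to form an infinite $2v$-chain.

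In case (A), all its points have norm at least $c\rho/8$. Thus $\ell(2v)\ge c\rho/8$ for every $v>0$, where $c$ does not depend on $v$.

In case (B), all its points have norm at least $c\,i_1^{s_1}/4$. Since $i_1$ can be arbitrarily large, $\ell(2v)=\infty$.

In neither case does $\ell$ have a $\mathcal K_\infty$ majorant. ∎

## V. Counterexamples

We construct:

- discrete-time systems that prove necessity in Theorem 4;
- a system of the form (1), on a space of continuous functions, that is LIM but not ISS;
- a system on a Hilbert space that satisfies Assumption 1(ii) and (iii) and is AG and UGS, but not ISS.

**Example 1** (necessity of the geometric conditions). Suppose that for each $j\ge1$ we are given $r_j\in(0,1]$ and vectors $w_{j,0},\dots,w_{j,j}$ of norm $r_j$ such that, with $\eta_j:=r_j/(2j)$,
$$\|w_{j,i}-w_{k,l}\|\ge r_j+r_k-\eta_{\min\{j,k\}}\qquad\text{whenever }(j,i)\ne(k,l).\tag{4}$$
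Such data exist in both cases that concern us.

- If $X$ has an antipodal sequence, let $r_j=1$. Take successive disjoint blocks of $j+1$ terms of the sequence, the $j$th block so far out that all terms from its beginning onwards have mutual distances at least $2-\eta_j$.
- If $X$ is not P-convex, let $r_1=1$ and $r_{j+1}=\eta_j/2$. Choose $j+1$ unit vectors with mutual distances greater than $2-1/(2j)$ and multiply them by $r_j$. For $k>j$, (4) holds because $r_j-r_k\ge r_j+r_k-\eta_j$.

Let $O_{j,i}$ be the open ball with centre $w_{j,i}$ and radius $r_j-\eta_j$. By (4) these balls are disjoint, and none contains $0$. Define
$$Tx:=\big(r_j-\eta_j-\|x-w_{j,i}\|\big)\frac{w_{j,i-1}}{r_j}\qquad\text{for }x\in O_{j,i},\ 1\le i\le j,$$
and $Tx:=0$ for all other $x$.

*The map $T$ is nonexpansive.* If $x$ and $y$ lie in the same ball, or if $Ty=0$, then $\|Tx-Ty\|\le\|x-y\|$ by the triangle inequality. Otherwise we may assume that $Tx,Ty\ne0$ and that $x,y$ lie in different balls, with centres $w,w'$ and radii $R,R'$. Since $R+R'\le\|w-w'\|$,
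$$\|Tx\|+\|Ty\|=R+R'-\|x-w\|-\|y-w'\|\le\|x-y\|.$$

*The decay is slow.* For $\eta_j<s\le r_j$ and $i\ge1$ we have $T(sw_{j,i}/r_j)=(s-\eta_j)w_{j,i-1}/r_j$. Hence
$$\|T^jw_{j,j}\|=\tfrac12\|w_{j,j}\|\qquad\text{for all }j.$$
So $\Sigma_T$ is not exponentially ISS. If $r_j=1$ for all $j$, it is not ISS.

*The system is LIM with gain $\gamma(s)=2s$.* Suppose that an infinite $\delta$-chain satisfies $\|z_n\|\ge2\delta+\varepsilon$ for all $n$, with $\varepsilon>0$. Then $s_n:=\|Tz_n\|\ge\delta+\varepsilon$. Thus $z_n\in O_{j_n,i_n}$ with $i_n\ge1$, and $Tz_n$ lies on the segment from $0$ to $w_{j_n,i_n-1}$.

Call $n$ a *jump* if $(j_{n+1},i_{n+1})\ne(j_n,i_n-1)$. At a jump, write $j=j_n$ and $(k,l)=(j_{n+1},i_{n+1})$. By (4),
$$r_k-\eta_k+\delta>\|Tz_n-w_{k,l}\|\ge\big(r_j+r_k-\eta_{\min\{j,k\}}\big)-(r_j-s_n).$$
Hence $\varepsilon<\eta_{\min\{j,k\}}-\eta_k$, which forces $k>j$ and $j<1/(2\varepsilon)$. So there are only finitely many jumps. After the last one, $i_n$ decreases by one at every step, contradicting $i_n\ge1$. ∎

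**Example 2** (Assumption 1 $\wedge$ LIM $\not\Rightarrow$ ISS). Let $X$ be the space of continuous functions on $\mathbb R$ with finite limits at $\pm\infty$, with the supremum norm. For $x\in X$ put
$$M(x):=\sup_\eta x(\eta),\qquad M_\xi(x):=\sup_{|\eta-\xi|\ge1}x(\eta),$$
$$(\Pi x)(\xi):=\max\big\{-M(x),\,\min\{x(\xi),-M_\xi(x)\}\big\}.$$
Thus $(\Pi x)(\xi)$ is the point of the interval $[-M(x),-M_\xi(x)]$ nearest to $x(\xi)$. The function $\xi\mapsto M_\xi(x)$ is continuous and tends to $M(x)$ at $\pm\infty$, so $\Pi$ maps $X$ into $X$. The map $\Pi$ is nonexpansive, fixes $0$ and commutes with translations.

Fix a continuous $\chi:\mathbb R\to[0,\frac12]$ with $\chi=\frac12$ on $(-\infty,-1]$ and $\chi=0$ on $[0,\infty)$. Consider
$$\dot x=\partial_\xi x-x-\chi x^++\Pi x+u.\tag{5}$$
The operator $\partial_\xi$ generates an isometric $C_0$-group. The remaining terms in $x$ have the form $-2x+Qx$, where $Qx:=x-\chi x^++\Pi x$ is 2-Lipschitz. Hence (5) is of the form (1), and it satisfies Assumption 1.

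The function $\psi(\xi):=\max\{1-4|\xi|,-1\}$ satisfies $\Pi\psi=\psi$. For each $n$, the wave $\psi(\xi+t-n-1)$ solves (5) with $u=0$ on $[0,n]$ and has norm $1$. So (5) is not ISS.

We show that it is LIM with gain $19s$. Fix a solution and a number $\delta>\|u\|_\infty$, and put $w(t,\zeta):=x(t)(\zeta-t)$. By variation of constants, for each $\zeta$ and almost all $t$,
$$\partial_tw=-w+\Pi w-\chi(\zeta-t)w^++\tilde u,\qquad|\tilde u|\le\delta.$$
Let $m(t):=\sup_\zeta w^+(t,\zeta)$.

**Step 1.** If $|\zeta-\eta|\ge1$, then $(\Pi w)(\zeta)\le-w(\eta)$ and $(\Pi w)(\eta)\le-w(\zeta)$. So $q:=w(\cdot,\zeta)+w(\cdot,\eta)$ satisfies $\dot q\le-2q+2\delta$. Consequently there is $t_0$ such that
$$w(t,\zeta)+w(t,\eta)\le2\delta\qquad\text{for }t\ge t_0,\ |\zeta-\eta|\ge1.\tag{6}$$

**Step 2.** For $t\ge t_0$, (6) gives $\Pi w\ge w-2\delta$, and hence $\partial_tw^+\ge-\frac12w^+-3\delta$. It follows that
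$$m(s)\le e^{(t-s)/2}(m(t)+6\delta),\qquad t_0\le s\le t.$$
Since $\Pi w\ge-m$, we also have $\partial_tw^-\le-w^-+m+\delta$. Integrating and using the bound on $m(s)$, we obtain
$$\|x(t)\|\le2m(t)+13\delta+e^{-(t-t_0)}\|x(t_0)\|.\tag{7}$$

**Step 3.** Suppose that $m(t)>3\delta$ for all $t\ge t_1$, where $t_1\ge t_0$. For these times $\Pi w\le w$ wherever $w>0$, so
$$\partial_tw^+\le-\chi(\zeta-t)w^++\delta.\tag{8}$$
Let $\tau_n:=t_1+2n$ and choose $\zeta_n$ with $w(\tau_n,\zeta_n)>3\delta$. For $n\ge1$, (8) gives $w(\tau_{n-1},\zeta_n)>\delta$, and then (6) gives $|\zeta_n-\zeta_{n-1}|<1$. Hence $\zeta_n\le\zeta_0+n$.

For large $n$ we thus have $\chi(\zeta_n-t)=\frac12$ for all $t\in[\tau_n-n/2,\tau_n]$. By (8),
$$3\delta<w(\tau_n,\zeta_n)\le2\delta+e^{-n/4}\big(\|x(0)\|+\delta\tau_n\big),$$
which is false for large $n$.

Therefore $\liminf_{t\to\infty}m(t)\le3\delta$, and (7) yields $\liminf_{t\to\infty}\|x(t)\|\le19\delta$. ∎

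**Example 3** (nonexpansiveness cannot be omitted). Let $X=U=L^2(\mathbb R)$ and $\psi_s:=2\cdot\mathbf 1_{[s,s+1]}$. Put $b(x):=\min\{1,\inf_{s\ge0}\|x-\psi_s\|\}$ and consider
$$\dot x=\partial_\xi x-b(x)x+u.\tag{9}$$
The nonlinearity is globally Lipschitz, because $b$ is Lipschitz and equals $1$ for $\|x\|\ge3$. Assumption 1(ii) follows from Grönwall's inequality. If $R(t)$ denotes the left shift, the curve $S(t)y+(1-t/h)R(t)(x-y)$ solves (9) on $[0,h]$ with an input bounded by a constant times $\|x-y\|$. This gives (iii).

The functions $\psi_{n-t}$ solve (9) with $u=0$ on $[0,n]$, so the system is not ISS.

Let $\delta>\|u\|_\infty$ and $r(t):=\|x(t)\|$. Almost everywhere,
$$\dot r\le-b(x)r+\delta\le-r\min\{1,|r-2|\}+\delta.\tag{10}$$
This gives $r(t)\le3\max\{r(0),\delta\}$, hence UGS. It also gives $\limsup_{t\to\infty}r(t)\le\max\{3,\delta\}$.

Now let $\delta\le1/8$. The right side of (10) is negative for $r\in(\delta,2-\delta]$ and for $r\ge2+\delta$. So either $\limsup_{t\to\infty}r(t)\le\delta$, or $|r(t)-2|\le\delta$ for all large $t$.

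Assume the latter. On every sufficiently late interval of length 2, (10) gives $\int b(x)r\,dt\le4\delta$. Hence $w(t):=R(-t)x(t)$ varies by at most $6\delta$ on such an interval. Moreover, for each large $n$ there is $t_n\in[n,n+1]$ with $b(x(t_n))\le4\delta$, and thus some $s_n\ge t_n$ with $\|w(t_n)-\psi_{s_n}\|\le5\delta$. Consequently
$$8\min\{|s_{n+1}-s_n|,1\}=\|\psi_{s_{n+1}}-\psi_{s_n}\|^2\le(16\delta)^2\le4.$$
So $|s_{n+1}-s_n|\le\frac12$, which contradicts $s_n\ge n$.

Thus $\limsup_{t\to\infty}r(t)\le\delta$ when $\delta\le1/8$, and (9) is AG with gain $24s$. ∎

## VI. Evolution equations with accretive operators

We use the following standard facts about (1), see [9, Section 4.1]. For each $x\in X$ and each locally integrable $u$ there is a unique mild solution. Solutions $x(\cdot),y(\cdot)$ with inputs $u,w$ satisfy Bénilan's inequality
$$\|x(t)-y(t)\|\le\|x(s)-y(s)\|+\int_s^t[x(r)-y(r),u(r)-w(r)]\,dr,\qquad s\le t,\tag{11}$$
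where $[a,b]:=\lim_{\lambda\downarrow0}(\|a+\lambda b\|-\|a\|)/\lambda\le\|b\|$.

**Lemma 6.** *System (1) satisfies Assumption 1 for every $h>0$, with $\kappa_1(s)=hs$ and $\kappa_2(s)=s/h$.*

*Proof.* Conditions (i) and (ii) follow from (11) and $0\in A0$. For (iii), consider the feedback
$$u(t)=\frac{S(t)y-x(t)}{h-t},\qquad0\le t<h.$$
By (11) and the contraction principle, the closed loop has a unique solution with $x(0)=x$ on each interval $[0,h']$ with $h'<h$. Let $d(t):=\|x(t)-S(t)y\|$. Since $[a,-ka]=-k\|a\|$ for $k\ge0$, (11) gives
$$d(t)\le d(s)-\int_s^t\frac{d(r)}{h-r}\,dr,\qquad0\le s\le t<h.$$
Hence $d(t)\le(1-t/h)\|x-y\|$ and $\|u(t)\|\le\|x-y\|/h$. Extend $u$ by zero. By continuity, $\phi(h,x,u)=S(h)y$. ∎

*Proof of Theorem 3.* Fix $t>0$, $x$ and $u$, and put $r:=\|u\|_\infty+\|x\|/t$. We may assume $r>0$. Apply Lemma 6 with $h=t/n$. For $T=S(h)$, Lemma 2 gives $p(\delta)\le\gamma(\delta/h)+2\delta$. The points $\phi(kh,x,u)$ form an $h\|u\|_\infty$-chain. By (2) and Proposition 5,
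$$\|\phi(t,x,u)\|\le g(hr)\le\max\Big\{4Nhr,\ \frac8c\big(\gamma(Cr)+2Chr\big)\Big\}.$$
Letting $n\to\infty$ proves the claim. ∎

Assumption 1 does not require the input to act in all directions. The next lemma covers, for instance, wave equations in which a monotone Lipschitz damping and the input act on the same region, provided the linear equation is null controllable from that region.

**Lemma 7.** *Let $X$ and $U$ be Hilbert spaces, let $L$ generate a linear contraction semigroup on $X$, and let $B:U\to X$ be linear and bounded. Let $F:U\to U$ be monotone and globally Lipschitz with $F(0)=0$. Suppose that there are $h,K>0$ such that each initial state $e_0$ of $\dot e=Le+Bw$ can be steered to $0$ at time $h$ with $\|w\|_\infty\le K\|e_0\|$. Then*
$$\dot x=Lx-BF(B^*x)+Bu$$
*satisfies Assumption 1 with linear $\kappa_1$ and $\kappa_2$.*

*Proof.* The operator $-L+BF(B^*\cdot)$ is m-accretive, so (i) and (ii) follow from (11). For (iii), let $w$ steer $e_0=x-y$ to $0$ along $e(\cdot)$. Then $\|e(t)\|\le(1+hK\|B\|)\|x-y\|$ on $[0,h]$. The curve $x(t):=S(t)y+e(t)$ solves the nonlinear equation with the input
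$$u(t)=w(t)+F(B^*x(t))-F(B^*S(t)y).$$
This input is bounded by a constant times $\|x-y\|$, and $x(h)=S(h)y$. ∎

## VII. Conclusion and relation to previous results

Under Assumption 1, the strong and weak ISS properties of [3] and [4] coincide with ISS. If the state space has no antipodal sequence, the plain limit property is equivalent to them as well. For this class, Theorem 2 removes both the uniformity and the UGS hypothesis from Proposition 1.

Theorem 2(a) is a nonlinear relative of the Perron–Datko principle, according to which a linear evolution is exponentially stable if all bounded additive inputs produce bounded responses [10].

Theorem 3 is related in the same way to the Gearhart–Prüss theorem [11]. Let $A$ be linear and m-accretive on a complex Hilbert space, with $\|(A-i\omega)x\|\ge\Psi\|x\|$ for some $\Psi>0$, all real $\omega$ and all $x$ in its domain. Parseval's identity gives pLIM with gain $s/\Psi$. Theorem 3 then yields exponential decay at a rate that is a universal multiple of $\Psi$. In this linear case Wei [12] proved the sharp bound $\|e^{-tA}\|\le e^{\pi/2-\Psi t}$. Our constants are much larger, but the estimate holds for nonlinear operators, nonlinear gains and all P-convex spaces.

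Chains are a classical tool in dynamics [13], and they appear as inexact orbits in fixed point theory [14]. Catching one trajectory with another by means of a drift directed towards it, as in Lemmas 1 and 6, is a familiar coupling device; see for example [15]. What we add is the passage between chains that avoids the origin, and the resulting characterizations of Banach spaces.

We have proved necessity of the geometric conditions for each individual space only in discrete time. In continuous time, Example 2 shows failure on one space of continuous functions. We do not know whether every space with an antipodal sequence carries a system of the form (1) that is LIM but not ISS.
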